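\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Policy Optimization with Variance Related Risk Criteria\\ under Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a linear approximation of the first two moments of the reward to go is enough for global mean-variance optimization relative to Markov policies. If known features represent these moments for every Markov policy, then polynomially many episodes suffice to match the mean and variance of all such policies, regardless of the number of states. The learned policies remember the reward accumulated so far. We prove that this memory is necessary, that competing with all history dependent policies takes exponentially many episodes, and that our linear dependence on the number of actions is optimal. Our algorithm is not computationally efficient, and we show that an efficient one would learn DNF formulas.
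\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A risk averse agent in a Markov Decision Process (MDP) cares about the variance $V$ of its total reward as well as the mean $J$. Four common ways of trading one against the other are
\begin{enumerate}
\item[(a)] maximize $J$ subject to $V\le c$;
\item[(b)] minimize $V$ subject to $J\ge c$;
\item[(c)] maximize the Sharpe ratio $J/\sqrt V$;
\item[(d)] maximize $J-c\sqrt V$, where $c\ge0$.
\end{enumerate}
\citet{TDM13} showed how to \emph{evaluate} these criteria in a large state space. They approximate the mean and the second moment $M$ of the reward to go by linear functions of features, and fit both by Temporal Difference (TD) methods. The main question they left open is how such an approximation can be used for policy \emph{optimization}.

For the mean alone, the corresponding question has an answer. If $d$ features represent the action values of every Markov policy, then $\tilde O(H^{11}d^7/\epsilon^2)$ steps of interaction suffice to find an $\epsilon$-optimal policy over a horizon $H$ (\citealp{WGS23}; see also \citealp{Mh24}). For the variance, two lines of work exist. Gradient and actor-critic methods \citep{TDM12,PG13} search among Markov policies, with local guarantees. Global guarantees are obtained by adding the accumulated reward to the state \citep{MT11} and solving the augmented MDP. In large state spaces they require a model class for the transitions, or approximation conditions on the augmented MDP such as closure under its Bellman operator \citep{WLKS24,CZWH24}.

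In this work we assume only that policy evaluation is accurate: the features represent $J$ and $M$ for every Markov policy. We prove that, with $A$ actions,
\[
\tilde O\big(Ad^2H^8/\epsilon^8\big)
\]
episodes suffice to match the mean and the variance of \emph{every} Markov policy to within $\epsilon$ (Theorem~\ref{th:main}). The learner thus does as well as the best Markov policy on all of (a)--(d) at once. It needs no resets to intermediate states, no exploratory data, and no further condition on the transitions. The same method handles the percentile criterion when the features represent the distribution of the reward to go.

The result cannot be obtained by solving the augmented MDP, which under our assumption may take $\Omega(2^H)$ episodes. Nor can it be obtained by a search among Markov policies, since returning a good Markov policy may take a number of episodes proportional to the number of states. The learner must use memory, and compare itself to policies that do not. We also show that the factor $A$, which is absent in the risk neutral case, is necessary, and that a polynomial running time would imply that DNF formulas are efficiently learnable.

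Our approach rests on the following observation. The moments of a Markov policy satisfy a Bellman \emph{inequality} in the augmented MDP, and this is enough to test candidate moment functions. We let the candidates vote on each action, and limit how often each of them may take part in a decision. The limit ensures that few candidates are ever outvoted in a way that matters, so poor performance always exposes many wrong candidates.

Several ingredients come from earlier work. \citet{WGS23} obtain linear structure by changing a policy at one stage, and our Lemma~\ref{lem:dev} is a variant of their argument. Elimination by average Bellman error is due to \citet{JKALS17}, progress measured by the fraction of candidates removed is the principle of the halving algorithm \citep{Lit88}, and acting on a quantile appears in \citet{KCG12}. The reduction of mean-variance problems to quadratic losses is classical \citep{LN00,MT11}. The planner of \citet{WAJ21} competes with any deterministic policy that has a linear value function, but it needs a simulator with resets and its cost is exponential in $A$.

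Section~\ref{sec:frame} describes the setting. Section~\ref{sec:improve} explains what the two moments say about policies with memory. Section~\ref{sec:alg} presents the algorithm and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} lists remaining questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Framework and Background}\label{sec:frame}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We consider an episodic MDP whose finite state set is divided into stages, $X=X_0\cup\dots\cup X_{H-1}$, with $X_0=\{x_0\}$. The action set $\cA$ has $A$ elements. Taking action $a$ at $x\in X_h$ gives a deterministic reward $r(x,a)\ge0$ and leads to $y\in X_{h+1}$ with probability $P(y|x,a)$, where $X_H=\{x^*\}$ holds the terminal state. The rewards along every possible path sum to at most $1$. The accumulated reward, the reward to go, and the total reward are
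\[
w_h\triangleq\sum_{j<h}r(x_j,a_j),\qquad B_h\triangleq\sum_{j\ge h}r(x_j,a_j),\qquad B\triangleq B_0 .
\]

A general policy $\mu$ may use the whole history and may randomize. We write $J(\mu)=\E^\mu[B]$, $M(\mu)=\E^\mu[B^2]$ and $V(\mu)=M(\mu)-J(\mu)^2$. A policy is \emph{Markov} if it uses only the current state, and $\Pi$ denotes the set of deterministic Markov policies. A \emph{mixture} draws one policy at the start of an episode and follows it. No state repeats within an episode, so every randomized Markov policy is equivalent to a mixture over $\Pi$.

For $\pi\in\Pi$ and $x\in X_h$, define
\[
J^\pi(x,a)\triangleq\E^\pi[B_h\,|\,x_h=x,a_h=a],\qquad
M^\pi(x,a)\triangleq\E^\pi[B_h^2\,|\,x_h=x,a_h=a].
\]
We use the state-action form of the architecture of \citet{TDM13}, with features $\phi(x,a)\in\R^d$ of Euclidean norm at most $1$. Separate features for the two moments can be concatenated. Let $L\ge1$ and $\nu\ge0$.

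\begin{assumption}\label{as:mom}
For every $\pi\in\Pi$ and every stage $h$ there are $\theta_J,\theta_M\in\R^d$ of norm at most $L$ such that, on $X_h\times\cA$,
\[
|J^\pi(x,a)-\phi(x,a)^T\theta_J|\le\nu,\qquad |M^\pi(x,a)-\phi(x,a)^T\theta_M|\le\nu .
\]
\end{assumption}

The learner knows $A,d,H,L$ and runs episodes from $x_0$. At each step it observes the state, the features of all actions at that state, and the reward of its chosen action. We use $\epsilon,\zeta\in(0,1)$ for the accuracy and the failure probability. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $A,d,H,L,1/\epsilon,1/\zeta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Policy Improvement with the Second Moment}\label{sec:improve}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first study the minimization of an expected loss $\E[\ell(B)]$, where $\ell:[0,2]\to[0,1]$ is a known $1$-Lipschitz function. For $\pi\in\Pi$, $x\in X_h$ and $w\in[0,1]$, let
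\[
Q^\pi(x,w,a)\triangleq\E^\pi[\ell(w+B_h)\,|\,x_h=x,a_h=a].
\]
If $h<H-1$ and $w'=w+r(x,a)\le1$, conditioning on the next state gives
\begin{equation}\label{eq:bell}
Q^\pi(x,w,a)=\sum_yP(y|x,a)\,Q^\pi(y,w',\pi(y)).
\end{equation}
For quadratic $\ell$ this is a linear combination of the equations of \citet{Sob82} for $J$ and $M$. Our algorithm uses the features through the following condition.

\begin{assumption}\label{as:loss}
For every $\pi\in\Pi$, stage $h$ and $w\in[0,1]$ there is $\theta$ with $\|\theta\|\le L$ such that $|Q^\pi(x,w,a)-\phi(x,a)^T\theta|\le\nu$ on $X_h\times\cA$.
\end{assumption}

The losses relevant to the variance are
\[
\ell_\lambda(v)\triangleq\frac12+\frac{\lambda_1v+\lambda_2v^2}{10},\qquad \lambda\in\R^2,\ \|\lambda\|=1 .
\]
Each of them is $1$-Lipschitz on $[0,2]$ and maps this interval into $[0,1]$.

\begin{proposition}\label{prop:quad}
Under Assumption~\ref{as:mom}, each $\ell_\lambda$ satisfies Assumption~\ref{as:loss} with features $(\phi,1)/\sqrt2$, norm bound $2L$, and the same $\nu$.
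\end{proposition}
\begin{proof}
Expanding the square,
\begin{equation}\label{eq:quad}
Q^\pi(x,w,a)=\ell_\lambda(w)+\frac{\lambda_1+2\lambda_2w}{10}\,J^\pi(x,a)+\frac{\lambda_2}{10}\,M^\pi(x,a).
\end{equation}
The absolute values of the last two coefficients sum to at most $1/3$. Substituting $\theta_J$ and $\theta_M$ gives error at most $\nu$ and a weight vector of norm at most $\sqrt{2(1+L^2/9)}\le2L$.
\end{proof}

Equation \eqref{eq:quad} yields a valid improvement step. By \eqref{eq:bell} and backward induction, the policy that minimizes $Q^\pi(x_h,w_h,\cdot)$ at each stage is at least as good as $\pi$. However, this policy depends on $w_h$. Its moments need not be linear in the features, so the step cannot be repeated.

What we can still use is a change of $\pi$ at a single stage, chosen for a single value of $w$. Such a change stays within $\Pi$.

\begin{lemma}\label{lem:dev}
Let Assumption~\ref{as:loss} hold. Fix $\pi\in\Pi$, $h<H-1$, $(x,a)\in X_h\times\cA$, a set $R\subseteq X$, and $w\ge0$ with $w'=w+r(x,a)\le1$. There is $\theta$ with $\|\theta\|\le2L$ such that
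\begin{align}
\sum_{y\in R}P(y|x,a)\Big[\max_{a'}Q^\pi(y,w',a')-Q^\pi(y,w',\pi(y))\Big]&\le\phi(x,a)^T\theta+2\nu,\label{eq:dev1}\\
|\phi(\bar x,\bar a)^T\theta|&\le P(R|\bar x,\bar a)+2\nu\quad\text{on }X_h\times\cA.\label{eq:dev2}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi'\in\Pi$ choose a maximizer of $Q^\pi(y,w',\cdot)$ at each $y\in R\cap X_{h+1}$, and agree with $\pi$ elsewhere. On $X_h\times\cA$ set $D(\bar x,\bar a)=Q^{\pi'}(\bar x,w,\bar a)-Q^\pi(\bar x,w,\bar a)$. By \eqref{eq:bell}, $D(x,a)$ is the left side of \eqref{eq:dev1}. From any $(\bar x,\bar a)$ the two policies act identically unless the next state lies in $R$, so $|D(\bar x,\bar a)|\le P(R|\bar x,\bar a)$. Finally, $D$ is within $2\nu$ of $\phi^T\theta$, where $\theta$ is the difference of the weight vectors of $\pi'$ and $\pi$.
\end{proof}

We also need a finite set of candidates for $Q^\pi$. Put
\[
\Delta\triangleq1/\lceil100H/\epsilon\rceil .
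\]
A \emph{candidate} $g$ is a function $Q_g(x,w,a)$ with values in $\{0,\Delta,2\Delta,\dots,1\}$ that is determined by the stage of $x$, the vector $\phi(x,a)$, and $\lfloor w/\Delta\rfloor$. The next lemma is a covering argument, given in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let Assumption~\ref{as:loss} hold with $\nu\le\Delta$. The learner can construct, without data, a set $G$ of candidates with $\log|G|\le(1+1/\Delta)Hd\log(1+2L/\Delta)$, such that every $\pi\in\Pi$ has a $g\in G$ with $|Q_g-Q^\pi|\le4\Delta$ everywhere. For $\ell=\ell_\lambda$ under Assumption~\ref{as:mom}, one can take $\log|G|\le2Hd\log(1+2L/\Delta)$.
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simulation Based Policy Optimization}\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{A TD Elimination Algorithm}

The parameters of the algorithm are
\begin{equation}\label{eq:par}
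N=\frac{\iota}{\Delta^2},\qquad n_0=\frac{A\iota}{\Delta^4},\qquad m=132Hd\,n_0,\qquad T=\frac{Nm}{2H}=\frac{66\,d\iota\,n_0}{\Delta^2},\qquad F=1+\Big\lfloor\frac{\log|G|}{\Delta}\Big\rfloor .
\end{equation}
Here $\iota$ is the least positive integer for which $e^\iota\ge\max\{1+4L^2T,\ 3FmTH/\zeta\}$. The right side is polynomial in $\iota$ and the problem parameters, so $\iota=\tilde O(1)$. The approximation error that we tolerate is
\[
\nu_0\triangleq\frac{\Delta}{4\sqrt{d\iota}}=\tilde\Omega\Big(\frac{\epsilon}{H\sqrt d}\Big).
\]

The algorithm maintains a set $K$, which initially holds $m$ copies of each member of $G$. Copies are treated as distinct candidates, and all ties are broken by a fixed order. While $|K|\ge m$, the algorithm sets $k=\lfloor|K|/m\rfloor$ and runs a \emph{phase}, which has three steps.

\paragraph{Step 1: act.} Run episodes $t=1,\dots,T$. During an episode, candidates receive \emph{seats} as described next. The \emph{pool} $K_t$ consists of the members of $K$ that received fewer than $N$ seats in the earlier episodes of this phase. Let $\tau_t(x,w,a)$ be the $k$-th smallest of the numbers $Q_g(x,w,a)$, $g\in K_t$. Episode $t$ follows the policy
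\[
\mu_t(x,w)=\arg\min_a\tau_t(x,w,a).
\]
Denote its states, accumulated rewards and actions by $z_{t,h}=(x_{t,h},w_{t,h},a_{t,h})$, and its loss by $\ell_t=\ell(w_{t,H})$. The \emph{committee} $S_{t,h}$ consists of the $k$ members of $K_t$ with the smallest values $Q_g(z_{t,h})$. Each of them receives one seat, which we label $(g,t,h)$.

\paragraph{Step 2: score.} For each seat define the clipped TD error
\[
\delta_{g,t,h}=
\begin{cases}
\min\{Q_g(z_{t,h+1}),\,\tau_t(z_{t,h+1})\}-Q_g(z_{t,h}),&h<H-1,\\
\ell_t-Q_g(z_{t,h}),&h=H-1.
\end{cases}
\]
Say that $g\in K_t$ is \emph{isolated} at $y\in X$ in episode $t$ if, for some $w\in[0,1]$ and $a\in\cA$, fewer than $k$ members $g'\in K_t$ satisfy $Q_{g'}(y,w,a)=Q_g(y,w,a)$. Let $R_{g,t}$ be the set of such states. Membership in $R_{g,t}$ can be decided from the features at $y$. With $\phi_{t,h}=\phi(x_{t,h},a_{t,h})$, put
\[
n_{g,t,h}=\big|\{i\in\{t,\dots,T\}:x_{i,h+1}\in R_{g,t}\}\big|,\qquad
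\Lambda_{t,h}=\frac{I}{4L^2}+\sum_{i=t}^T\phi_{i,h}\phi_{i,h}^T,
\]
\[
u_{t,h}=\sqrt{\phi_{t,h}^T\Lambda_{t,h}^{-1}\phi_{t,h}},\qquad
b_{g,t,h}=u_{t,h}\sqrt{4n_{g,t,h}+34n_0}.
\]
The score $Z_g$ is the sum of $\delta_{g,t,h}-b_{g,t,h}$ over the seats of $g$.

\paragraph{Step 3: eliminate.} Let $\hat c=\frac1T\sum_t\ell_t$. Remove from $K$ every candidate that is
\[
\text{\emph{matched}: }\ \min_aQ_g(x_0,0,a)\ge\hat c-93H\Delta,\qquad\text{or \emph{refuted}: }\ Z_g>21N\Delta .
\]

When $|K|<m$ the algorithm stops. It returns the uniform mixture of $\mu_1,\dots,\mu_T$ from the phase with the smallest $\hat c$.

\medskip
The term $b_{g,t,h}$ is an allowance. Where a correct candidate is isolated, the vote may select an action that it considers bad, and it should not be blamed for the result. The counts in the allowance look forward in time because $R_{g,t}$ is fixed before episode $t$ but depends on the earlier episodes.

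\begin{theorem}\label{th:loss}
Let Assumption~\ref{as:loss} hold with $\nu\le\nu_0$. The algorithm uses at most $FT=\tilde O(AdH^7\epsilon^{-7}\log|G|)$ episodes, and with probability at least $1-\zeta$ its output $\mu$ satisfies
\[
\E^\mu[\ell(B)]\le\min_{\pi\in\Pi}\E^\pi[\ell(B)]+\epsilon .
\]
\end{theorem}

\subsection{Analysis}

Fix a phase, and let $K$ denote the set at its start. The number of seats is $U\triangleq kTH=Nmk/2$. Since $|K|/2\le mk\le|K|$, we have $N|K|/4\le U\le N|K|/2$. A candidate leaves the pool only after receiving $N$ seats, and it receives at most $H\le N$ seats per episode. Hence
\begin{equation}\label{eq:pool}
K=K_1\supseteq\dots\supseteq K_T,\qquad|K_t|\ge|K|/2\ge k,\qquad\text{and each candidate has at most $2N$ seats.}
\end{equation}
In particular, the policies are well defined. We first show that the allowance protects correct candidates.

\begin{lemma}\label{lem:safe}
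Let Assumption~\ref{as:loss} hold with $\nu\le\nu_0$, and let $g\in K$ satisfy $|Q_g-Q^\pi|\le4\Delta$ for some $\pi\in\Pi$. Given the earlier phases, $g$ is refuted with probability at most $(TH+1)e^{-\iota}$.
\end{lemma}
\begin{proof}
Fix $(t,h)$ and condition on the history before episode $t$. This determines whether $g\in K_t$ and, if so, the set $R=R_{g,t}$. For $i\ge t$ let $p_i=P(R|x_{i,h},a_{i,h})$. A Bernoulli variable $Y$ with mean $p$ satisfies $\E[e^{p/2-Y}]=e^{p/2}(1-p(1-e^{-1}))\le1$. Applying this to episodes $t,\dots,T$ in turn and using Markov's inequality, we get
\begin{equation}\label{eq:count}
\sum_{i=t}^Tp_i\le2n_{g,t,h}+2\iota
\end{equation}
except with probability $e^{-\iota}$.

For a seat of $g$, let $\bar\delta_{g,t,h}$ be the expectation of $\delta_{g,t,h}$ given the history up to and including $z_{t,h}$. This history determines whether the seat is given, and conditionally on it $\delta_{g,t,h}$ lies in an interval of length $1$. The differences $\delta-\bar\delta$ at the successive seats of $g$, padded with zeros, therefore form a martingale difference sequence of length $2N$. By the Azuma--Hoeffding inequality their sum is at most $N\Delta$, except with probability $e^{-N\Delta^2}=e^{-\iota}$.

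Suppose that all these bounds hold. It suffices to prove that
\begin{equation}\label{eq:drift}
\bar\delta_{g,t,h}\le10\Delta+b_{g,t,h}
\end{equation}
at every seat of $g$, since then $Z_g\le N\Delta+2N\cdot10\Delta$.

For $h=H-1$ we have $\ell_t=Q^\pi(z_{t,h})$, and \eqref{eq:drift} follows. For $h<H-1$ write $z_{t,h}=(x,w,a)$ and $z_{t,h+1}=(y,w',a')$. If $y\notin R$, at least $k$ pool members share the value $Q_g(y,w',\pi(y))$, so
\[
\tau_t(y,w',a')\le\tau_t(y,w',\pi(y))\le Q_g(y,w',\pi(y))\le Q^\pi(y,w',\pi(y))+4\Delta .
\]
If $y\in R$, we use instead $Q_g(y,w',a')\le\max_{a''}Q^\pi(y,w',a'')+4\Delta$. Average over $y$, and apply \eqref{eq:bell}, \eqref{eq:dev1} and $Q_g(x,w,a)\ge Q^\pi(x,w,a)-4\Delta$. This gives
\[
\bar\delta_{g,t,h}\le8\Delta+2\nu+\phi_{t,h}^T\theta ,
\]
where $\theta$ comes from Lemma~\ref{lem:dev}. By \eqref{eq:dev2}, \eqref{eq:count} and $8T\nu_0^2=33n_0$,
\[
\theta^T\Lambda_{t,h}\theta\le1+\sum_{i=t}^T(p_i+2\nu)^2\le1+4n_{g,t,h}+4\iota+8T\nu^2\le4n_{g,t,h}+34n_0 .
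\]
The Cauchy--Schwarz inequality now gives $\phi_{t,h}^T\theta\le b_{g,t,h}$. Since $\nu\le\Delta$, this proves \eqref{eq:drift}.
\end{proof}

The next lemma is the central step. A single candidate may receive a large allowance, but because the pool only shrinks, the average allowance is small.

\begin{lemma}\label{lem:allow}
On every sample path, the sum of $b_{g,t,h}$ over all seats of a phase is at most $\Delta U$.
\end{lemma}
\begin{proof}
Fix a state $y$. A choice of an action $a$, of $\lfloor w/\Delta\rfloor$, and of a value $v$ defines a class $\{g\in K:Q_g(y,w,a)=v\}$. There are at most $A(1+1/\Delta)^2\le4A/\Delta^2$ classes. For each class, consider the first episode, if any, in which fewer than $k$ of its members are in the pool. The pools are nested, so only those members can ever be isolated on account of this class. Thus at most $4Ak/\Delta^2$ candidates are isolated at $y$ at any time in the phase.

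Let $n_g$ be the number of the $TH$ state visits of the phase that fall in $\bigcup_{t:g\in K_t}R_{g,t}$. By the previous paragraph, $\sum_gn_g\le TH\cdot4Ak/\Delta^2=4AU/\Delta^2$. Also $n_{g,t,h}\le n_g$, and $g$ has at most $2N$ seats. Therefore
\begin{equation}\label{eq:sumn}
\sum_{\text{seats}}(4n_{g,t,h}+34n_0)\le\frac{32NAU}{\Delta^2}+34n_0U=66n_0U .
\end{equation}

Next we use the usual determinant argument \citep{APS11}, in reverse time. With $\Lambda_{T+1,h}=I/(4L^2)$ we have $\det\Lambda_{t+1,h}=(1-u_{t,h}^2)\det\Lambda_{t,h}$, so
\[
\sum_{t=1}^Tu_{t,h}^2\le\log\frac{\det\Lambda_{1,h}}{\det\Lambda_{T+1,h}}\le d\log(1+4L^2T)\le d\iota .
\]
Each pair $(t,h)$ has $k$ seats, and so by \eqref{eq:par}
\begin{equation}\label{eq:sumu}
\sum_{\text{seats}}u_{t,h}^2\le kHd\iota=\frac{d\iota}{T}\,U=\frac{\Delta^2}{66n_0}\,U .
\end{equation}
Combining \eqref{eq:sumn} and \eqref{eq:sumu} by the Cauchy--Schwarz inequality proves the lemma.
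\end{proof}

\begin{lemma}\label{lem:progress}
On every sample path, each phase removes at least $\Delta|K|$ candidates.
\end{lemma}
\begin{proof}
We may assume that fewer than $|K|/4$ candidates are matched. By \eqref{eq:pool}, each pool then has more than $|K|/4\ge mk/4\ge Ak$ unmatched members. Each of them predicts a value below $\hat c-93H\Delta$ for some action at $(x_0,0)$, and so at least $k$ of them do so for the same action. Hence $\tau_t(z_{t,0})<\hat c-93H\Delta$ for all $t$.

Let $\Phi_{t,h}=\sum_{g\in S_{t,h}}Q_g(z_{t,h})$ for $h<H$, and $\Phi_{t,H}=k\ell_t$. Clipping a list of numbers from above at its $k$-th smallest entry leaves its $k$ smallest entries unchanged. So for $h<H-1$, any $k$ of the numbers $\min\{Q_g(z_{t,h+1}),\tau_t(z_{t,h+1})\}$, $g\in K_t$, sum to at least $\Phi_{t,h+1}$. It follows that
\[
\sum_{g\in S_{t,h}}\delta_{g,t,h}\ge\Phi_{t,h+1}-\Phi_{t,h},
\]
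and for $h=H-1$ this holds with equality. Summing over $h$ and $t$, and using $\Phi_{t,0}\le k\tau_t(z_{t,0})$, we obtain
\[
\sum_{\text{seats}}\delta_{g,t,h}\ge k\sum_t\big(\ell_t-\tau_t(z_{t,0})\big)\ge93\Delta U .
\]
By Lemma~\ref{lem:allow}, $\sum_gZ_g\ge92\Delta U\ge23N\Delta|K|$. The candidates that are not refuted contribute at most $21N\Delta|K|$ to this sum. Each refuted candidate contributes at most $2N$, since $\delta_{g,t,h}\le1$. Hence at least $\Delta|K|$ candidates are refuted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loss}]
By Lemma~\ref{lem:progress}, after $j$ phases $|K|\le m|G|e^{-\Delta j}$. So there are at most $F$ phases.

Let $\pi$ minimize the expected loss over $\Pi$, let $c^*$ be its expected loss, and let $g^*\in G$ approximate $Q^\pi$ as in Lemma~\ref{lem:net}. In each phase, the expected loss of the uniform mixture of $\mu_1,\dots,\mu_T$ is at most $\hat c+\Delta$, except with probability $e^{-2T\Delta^2}\le e^{-\iota}$, by the Azuma--Hoeffding inequality. By Lemma~\ref{lem:safe}, except with probability $F(m(TH+1)+1)e^{-\iota}\le\zeta$, this bound holds in all phases and no copy of $g^*$ is ever refuted.

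At the end $|K|<m$, so some copy of $g^*$ was removed. It must have been matched. In that phase
\[
\hat c\le Q_{g^*}(x_0,0,\pi(x_0))+93H\Delta\le c^*+4\Delta+93H\Delta .
\]
The output therefore has expected loss at most $c^*+98H\Delta\le c^*+\epsilon$.
\end{proof}

\subsection{Variance Related Criteria}

Running the algorithm on $\ell_\lambda$ for $O(1/\epsilon)$ directions $\lambda$ gives our main result.

\begin{theorem}\label{th:main}
There are an algorithm and a tolerance $\nu_1=\tilde\Omega(\epsilon/(H\sqrt d))$ with the following property. Let Assumption~\ref{as:mom} hold with $\nu\le\nu_1$. After $\tilde O(Ad^2H^8/\epsilon^8)$ episodes the algorithm returns a convex polygon $\cC\subseteq[0,1]^2$ and a policy $\mu_p$ for each $p\in\cC$. With probability at least $1-\zeta$:
\begin{enumerate}
\item[(i)] for every $p\in\cC$, the pair $(J(\mu_p),M(\mu_p))$ is within Euclidean distance $\epsilon$ of $p$;
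\item[(ii)] for every mixture $\pi$ of Markov policies, the pair $(J(\pi),M(\pi))$ is within Euclidean distance $\epsilon$ of $\cC$.
\end{enumerate}
Each $\mu_p$ is a mixture of policies that depend only on the state and the accumulated reward.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Each $p\in\cC$ is the moment pair of a mixture of empirical distributions, so the variance estimate $\hat V(p)=p_2-p_1^2$ is never negative. A criterion can now be optimized over $\cC$ without further data.

\begin{corollary}\label{cor:crit}
Let $\Psi:\R\times[0,\infty)\to[-\infty,\infty]$ be upper semicontinuous, nondecreasing in its first argument and nonincreasing in its second. Let $p\in\cC$ maximize $\Psi(p_1-\epsilon,\hat V(p)+3\epsilon)$. On the event of Theorem~\ref{th:main}, every mixture $\pi$ of Markov policies satisfies
\[
\Psi\big(J(\mu_p),V(\mu_p)\big)\ge\Psi\big(J(\pi)-2\epsilon,\,V(\pi)+6\epsilon\big).
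\]
\end{corollary}
\begin{proof}
Moment pairs in $[0,1]^2$ at distance at most $\epsilon$ have variances within $3\epsilon$. By (i), the left side is at least the maximized quantity. By (ii), that maximum is at least the right side.
\end{proof}

For criterion (a), take $\Psi=J$ when $V\le c+6\epsilon$ and $-\infty$ otherwise. If some Markov policy is feasible, the output then violates the constraint by at most $6\epsilon$, and its mean is at most $2\epsilon$ below that of any feasible Markov policy. For (b), take $\Psi=-V$ when $J\ge c-2\epsilon$ and $-\infty$ otherwise. For (c), take $\max\{J,0\}/\sqrt V$, with value $+\infty$ at $V=0$. For (d), take $J-c\sqrt V$.

\subsection{The Percentile Criterion}

\citet{TDM13} also asked about percentiles. Theorem~\ref{th:loss} applies to them when the features represent distribution functions.

\begin{corollary}
Let $c,\eta\in(0,1]$. Suppose that for all $\pi\in\Pi$, stages $h$ and $v\in\R$, the function $\Pr^\pi(B_h<v\,|\,x_h=x,a_h=a)$ is within $\nu$ of $\phi(x,a)^T\theta$ for some $\|\theta\|\le L$. Let $\nu$ be at most the tolerance $\nu_0$ for accuracy $\eta\epsilon$. Then $\tilde O(Ad^2H^9/(\eta\epsilon)^8)$ episodes suffice to find, with probability at least $1-\zeta$, a policy $\mu$ with
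\[
{\Pr}^\mu(B\le c-\eta)\le\min_{\pi\in\Pi}{\Pr}^\pi(B<c)+\epsilon .
\]
\end{corollary}
\begin{proof}
The loss $\ell(v)=\int_{c-\eta}^c\mathbf 1\{v<s\}\,ds$ is $1$-Lipschitz, and it satisfies Assumption~\ref{as:loss} by integration of the weight vectors. It lies between $\eta\mathbf 1\{v\le c-\eta\}$ and $\eta\mathbf 1\{v<c\}$. Apply Theorem~\ref{th:loss} and Lemma~\ref{lem:net} with accuracy $\eta\epsilon$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits of Optimization with Two Moments}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{th:main} compares with Markov policies, returns policies with memory, and pays a factor $A$. None of these can be avoided, even for plain variance minimization with exact features and constant accuracy. Say that a learner \emph{solves} a family of MDPs if, on each member, it returns with probability at least $3/4$ a policy with $V\le1/400$.

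\begin{theorem}\label{th:lower}
There are families of MDPs that satisfy Assumption~\ref{as:mom} with $\nu=0$ and $L=O(1)$, and have the following properties.
\begin{enumerate}
\item[(i)] $A=2$, $d=3$, and $H\ge3$ is arbitrary. Each member has a history dependent policy with $V=0$. Solving the family takes $\Omega(2^H)$ episodes.
\item[(ii)] $A=2$, $d=5$, $H=3$, and $|X|$ is arbitrarily large. Each member has a Markov policy with $V=0$. Solving the family takes $\Omega(|X|)$ episodes if the output must be a mixture of Markov policies.
\item[(iii)] $H=3$, $d=2p+3$ and $2\le A\le e^{p/16}$, for an arbitrary integer $p$. Each member has a Markov policy with $V=0$. Solving the family takes $\Omega(A)$ episodes, whatever the form of the output.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses two noise distributions with the same first two moments. One takes the values $\pm1$, and a later reward of $\pm1$ can cancel it. The other takes the values $0,\pm2$, and cannot be cancelled in this way. A Markov policy can cancel noise only by reading it from the state, and the features need not tell the learner how to do so.

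By part (iii), variance minimization with an unrestricted number of actions takes $e^{\Omega(d)}$ episodes. For the mean, under the same assumption, the bound of \citet{WGS23} is polynomial in $d$ for any number of actions.

Our algorithm stores exponentially many candidates. The last result, proved in Appendix~\ref{app:dnf}, indicates that no algorithm achieves its guarantee in polynomial time.

\begin{theorem}\label{th:dnf}
Consider MDPs with $A=2$ and $H=4$ that satisfy Assumption~\ref{as:mom} with $\nu=0$. Suppose that a learner returns, with probability at least $3/4$, a policy $\mu$ with $V(\mu)\le\min_{\pi\in\Pi}V(\pi)+\epsilon$. Suppose also that the learner and $\mu$ run in time polynomial in $d$, $L$, $1/\epsilon$ and the bit length of an observation. Then DNF formulas are PAC learnable in polynomial time.
\end{theorem}

Such learning is impossible if local pseudorandom generators with every polynomial stretch exist \citep{DV21}.

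%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Features that suffice for evaluating the mean and variance of Markov policies also suffice for matching the best of these policies, with polynomially many episodes. The learner has to remember its accumulated reward, and it cannot in general match the best policy that does the same.

Several questions remain. We do not know the optimal exponents of $d$, $H$ and $1/\epsilon$. Lemma~\ref{lem:dev} changes a policy at one stage, so our proof does not cover shortest path problems in which the features fit only stationary policies. Finally, in view of Theorem~\ref{th:dnf}, it would be useful to know whether the elimination can be carried out with polynomially many calls to a supervised learning oracle.

\appendix
\section*{Supplementary Material}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
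\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{proof}
Let $\Theta$ be a $\Delta$-net of the ball of radius $L$ in $\R^d$, with $|\Theta|\le(1+2L/\Delta)^d$. Write $\bar w=\Delta\lfloor w/\Delta\rfloor$. A candidate chooses $\theta_{h,\bar w}\in\Theta$ for each stage $h$ and grid point $\bar w$. Its value is $\phi(x,a)^T\theta_{h,\bar w}$, clipped to $[0,1]$ and rounded down to a multiple of $\Delta$. In approximating $Q^\pi$, four errors arise: from replacing $w$ by $\bar w$, from Assumption~\ref{as:loss}, from the net, and from the rounding. Each is at most $\Delta$, the first because $\ell$ is $1$-Lipschitz.

For $\ell_\lambda$, a candidate chooses only $\theta_J,\theta_M\in\Theta$ for each stage. It evaluates \eqref{eq:quad} at $\bar w$, with $\phi^T\theta_J$ and $\phi^T\theta_M$ in place of $J^\pi$ and $M^\pi$, and then clips and rounds. The same four bounds apply.
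\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{proof}
Write $\mathbf m(\mu)=(J(\mu),M(\mu))$. Let $\mathcal N$ be an $\epsilon/8$-net of the unit circle, of size $O(1/\epsilon)$. For each $\lambda\in\mathcal N$ apply Theorem~\ref{th:loss} to $\ell_\lambda$, with accuracy $\epsilon/40$ and failure probability $\zeta/(2|\mathcal N|)$. We use the features of Proposition~\ref{prop:quad} and the smaller set $G$ of Lemma~\ref{lem:net}, and let $\nu_1$ be the resulting tolerance. Each run takes $\tilde O(Ad^2H^8/\epsilon^7)$ episodes, and its output $\mu^\lambda$ satisfies
\[
\lambda^T\mathbf m(\mu^\lambda)\le\lambda^T\mathbf m(\pi)+\epsilon/4
\]
for all $\pi\in\Pi$, and hence for all mixtures of them.

Let $p^\lambda$ be the empirical moment pair from $\tilde O(1/\epsilon^2)$ fresh episodes of $\mu^\lambda$. By Hoeffding's inequality, $\|p^\lambda-\mathbf m(\mu^\lambda)\|\le\epsilon/4$ for all $\lambda$, except with probability $\zeta/2$. Let $\cC$ be the convex hull of the points $p^\lambda$. For $p\in\cC$, write $p$ as a convex combination of these points, and let $\mu_p$ mix the policies $\mu^\lambda$ with the same weights. Moments are linear under mixing, which gives (i).

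For (ii), let $v$ be a unit vector and take $\lambda\in\mathcal N$ with $\|v-\lambda\|\le\epsilon/8$. Then
\[
v^T\big(p^\lambda-\mathbf m(\pi)\big)\le\epsilon/2+\sqrt2\,\epsilon/8<\epsilon .
\]
If $\mathbf m(\pi)$ were farther than $\epsilon$ from $\cC$, the unit vector pointing from it to its nearest point of $\cC$ would violate this inequality.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{A common construction.} Call a state-action pair $z$ at stage $H-3$ an \emph{entry}. Each entry has a known vector $\psi(z)$ with $\|\psi(z)\|\le1$ and two hidden numbers,
\[
\kappa(z)\in[1/2,1]\qquad\text{and}\qquad\beta(z)=\psi(z)^Tu,\qquad|\beta(z)|\le\kappa(z).
\]
The vector $u$ is hidden, as is a sign vector $\sigma\in\{\pm1\}^n$. After the entry $z$, the episode continues as follows.
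\begin{enumerate}
\item The process moves to the state $(z,\rho)$, where $\rho=\pm1/\kappa$ with probability $\kappa^2/2$ each, and $\rho=0$ otherwise. Thus $\E\rho=0$, $\E\rho^2=1$ and $\E|\rho|=\kappa$.
\item Every action at $(z,\rho)$ pays $(\rho+2)/6$, and leads to the state $(i,s)\in\{1,\dots,n\}\times\{\pm1\}$ with probability $(1+\beta\rho\,\sigma_is)/(2n)$.
\item At $(i,s)$ the first action selects $e=1$ and the others select $e=-1$. The reward is $(e+1)/6$.
\end{enumerate}
Only the states $(z,\rho)$ of positive probability belong to $X$, and all other rewards are zero. With $Y=\rho+e$ we have $B=1/2+Y/6$ and $V=\operatorname{Var}(Y)/36$.

For $\pi\in\Pi$, let $\alpha$ and $\gamma$ be the uniform averages over $(i,s)$ of $e(i,s)$ and of $\sigma_is\,e(i,s)$. Then $\E[e\,|\,z,\rho]=\alpha+\gamma\beta\rho$, and so
\begin{equation}\label{eq:gad}
\begin{aligned}
\E[Y|z,\rho]&=\rho+\alpha+\gamma\beta\rho,&\qquad\E[Y^2|z,\rho]&=1+\rho^2+2\alpha\rho+2\gamma\beta\rho^2,\\
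\E[Y|z]&=\alpha,&\E[Y^2|z]&=2+2\gamma\beta .
\end{aligned}
\end{equation}
For the last three stages we take the features $(1,\psi)$, $(1,\rho,\rho^2,\rho\psi,\rho^2\psi)$ and $(1,e)$, padded with zeros and divided by $7$. By \eqref{eq:gad}, Assumption~\ref{as:mom} holds at these stages with $\nu=0$, $d=3+2\dim\psi$ and $L=O(1+\|u\|)$.

The Markov rule $e=-\sigma_is$ has $\alpha=0$ and $\gamma=-1$. It gives
\begin{equation}\label{eq:rule}
\E[Y|z]=0,\qquad\E[Y^2|z]=2-2\beta .
\end{equation}
Under any policy, with or without memory,
\begin{equation}\label{eq:any}
\E[Y^2|z]\ge\E(|\rho|-1)^2=2-2\kappa .
\end{equation}
Moreover, if $\kappa(z)=1/2$, then each of the events $Y\ge1$ and $Y\le-1$ has conditional probability at least $1/8$. So $\E[(Y-c)^2|z]\ge1/4$ for every $c$. A policy with $V\le1/400$ therefore uses such entries with probability at most $144/400<1/2$.

\paragraph{A search bound.} Parts (i) and (iii) have $D$ entries, which are reached through fixed and known transitions. One of them, chosen uniformly, is \emph{special} and has $\kappa=1$. The others have $\kappa=1/2$. Compare this with a reference MDP in which all entries have $\kappa=1/2$ and $\beta=0$. Suppose that $j$ episodes in the two MDPs can be coupled so that, except with probability $1/8$, they agree until the special entry is first used.

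The reference run is independent of the special entry. It tries at most $j$ entries, and its output uses at most one entry with probability above $1/2$. The learner therefore succeeds with probability at most $(j+1)/D+1/8$. Solving the family thus requires $j\ge5D/8-1$.

\paragraph{Part (i).} The stages up to $H-3$ form a complete binary tree, so $D=2^{H-2}$. Take $\beta=0$, $\dim\psi=0$ and $n=1$. By \eqref{eq:gad}, the moments of a Markov policy are the same at all entries. The constant feature therefore suffices in the tree. The policy that goes to the special entry and chooses $e=-\rho$ has $V=0$. The coupling is exact, and the search bound applies.

\paragraph{Part (ii).} Both actions at $x_0$ are entries with $\kappa=\beta=\psi=u=1$, so $|X|=2n+5$. By \eqref{eq:rule}, some Markov policy has $V=0$. Draw $\sigma$ uniformly, and define $\alpha$ and $\gamma$ for the output mixture by averaging over its components. By \eqref{eq:gad},
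\[
\operatorname{Var}(Y)=2+2\gamma-\alpha^2\ge1+2\gamma .
\]
Success thus requires $\gamma\le-0.4$. Since $\gamma\le1$, success with probability $3/4$ gives $\E\gamma\le-0.05$. On the other hand, if index $i$ was not seen in the $j$ episodes, then $\sigma_i$ is uniform given the data and the output. Hence $\E\gamma\ge-j/n$, and $j\ge n/20$.

\paragraph{Part (iii).} The entries are the $A$ actions at $x_0$. As in \citet{DKWY20}, we give them unit vectors $\psi(a)\in\R^p$ whose pairwise inner products are at most $1/2$ in absolute value. Such vectors exist: for random vectors in $\{\pm p^{-1/2}\}^p$ each pair fails with probability at most $2e^{-p/8}$, and there are fewer than $e^{p/8}/2$ pairs.

Let $u=\psi(a^*)$, where $a^*$ is the special entry. Then $|\beta|\le\kappa$ everywhere and $\beta(a^*)=1$. By \eqref{eq:rule}, some Markov policy has $V=0$. Take $n=4A^2$ and draw $\sigma$ uniformly. When an index $i$ appears for the first time, $s$ is uniform and independent of everything observed before, exactly as in the reference MDP. In $j\le A$ episodes an index repeats with probability at most $j^2/(2n)\le1/8$. The search bound applies with $D=A$. \qed

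%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:dnf}}\label{app:dnf}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{proof}
Let $f:\{0,1\}^p\to\{0,1\}$ be a DNF formula with $q$ terms of at most $p$ literals each. Let $\mathcal D$ be any distribution on $\{0,1\}^p$, and put $P_1=\Pr_{\mathcal D}(f=1)$. Some term holds with probability $P_*\ge P_1/q$. Let $v(\xi)$ be the number of its literals that $\xi$ violates, which is an affine function of $\xi$. As in \citet{KSS94}, we obtain a weak learner by competing with this single term.

Put $\eta=1/(32pq)$. With probability $1-\eta$, either action at $x_0$ leads to a fixed path with total reward $1/2$, on which we set $Y=0$. With probability $\eta$ it leads to a state $\xi\sim\mathcal D$. The two actions at $\xi$ are entries in the sense of Appendix~\ref{app:lower}:
\[
\text{\emph{guess}: }\ \kappa=\frac12+\frac{f(\xi)}{2p},\quad\beta=\frac12+\frac{1-v(\xi)}{2p};\qquad\qquad
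\text{\emph{pass}: }\ \kappa=\beta=\frac12+\frac1{4p}.
\]
We have $0\le\beta\le\kappa$, because $f(\xi)=0$ implies $v(\xi)\ge1$. Take $\psi=(1,\xi,0)/(p+1)$ for \emph{guess} and $\psi=(0,\dots,0,1)$ for \emph{pass}. Then $\beta=\psi^Tu$ with $\|u\|=O(p)$. The constant feature suffices at $x_0$, and one extra feature handles the fixed path. So Assumption~\ref{as:mom} holds with $\nu=0$ and $d,L=O(p)$.

Consider the Markov policy that guesses exactly when $v(\xi)=0$ and then uses $e=-\sigma_is$. By \eqref{eq:rule}, it has
\[
\operatorname{Var}(Y)=\eta\Big(1-\frac{1+P_*}{2p}\Big).
\]
Now let $\mu$ be any policy. Let $g(\xi)$ be its probability of guessing at $\xi$, and put $\Gamma=\E_{\mathcal D}[g(2f-1)]$. By \eqref{eq:any} and $|\E Y|\le\eta$, under $\mu$
\[
\operatorname{Var}(Y)\ge\eta\Big(1-\frac{1+\Gamma}{2p}\Big)-\eta^2 .
\]
If $\mu$ meets the guarantee with $\epsilon=\eta^2/36$, then $\Gamma\ge P_*-4p\eta\ge P_1/q-1/(8q)$. The classifier that predicts $1$ when $\mu$ guesses has accuracy
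\[
1-P_1+\Gamma\ge1-P_1\Big(1-\frac1q\Big)-\frac1{8q}.
\]
This is at least $1/2+1/(4q)$ when $P_1\le1/2+1/(8q)$. Otherwise the constant classifier $1$ has accuracy above $1/2+1/(8q)$.

It remains to simulate the MDP from labeled examples. An example $(\xi,f(\xi))$ determines $\kappa$ and $\psi$. This is enough to generate $\rho$ and all features and rewards. Only the distribution of $(i,s)$ involves the unknown term, and we draw $(i,s)$ uniformly instead. For uniform $\sigma$ the simulation is exact until an index repeats. Take $n=2^{C(p+q)}$ for a large constant $C$. Observations then have polynomial length, the learner runs polynomially many episodes, and an index repeats with probability at most $1/8$. The bound on $\Gamma$ does not involve $\sigma$, so it holds in the simulation with probability at least $5/8$.

Repeat this procedure, fix the random bits of each classifier at random, and select on fresh examples. This gives a polynomial time learner with advantage $\Omega(1/q)$ under every distribution. By the theorem of \citet{Sch90}, a class that is learnable in polynomial time with inverse polynomial advantage under every distribution is PAC learnable in polynomial time.
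\end{proof}

\end{document}
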